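# Borda Regret Minimization for Dueling Bandits with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear bandit, all increasing link functions select the same best arm. In the generalized linear dueling bandits of Wu et al. (2023), the Borda winner depends on the link, which is assumed known. We determine the cost of not knowing it. For a $\beta$-Hölder link with slopes bounded above and below, the minimax Borda regret with $d$-dimensional features over $T$ rounds is
$$\tilde\Theta\Big(d^{2/3}T^{2/3}+d^{\frac1{6\beta+2}}\,T^{\frac{2\beta+1}{3\beta+1}}\Big)\qquad\text{for every }\beta\ge1 .$$
For twice differentiable links, the second term is $d^{1/14}T^{5/7}$. Thus the $T^{2/3}$ rate is lost, and the cost of learning a univariate link grows polynomially with the dimension. For $\beta\ge2$ and $T\ge d^{5/2}$, we also determine the regret for every number of items. This uses an adaptive experimental design under which least squares amplifies a bounded function by a logarithmic factor instead of $\sqrt d$.

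## 1 Introduction

A dueling bandit learner repeatedly selects two of $K$ items and observes which one wins. Preferences can be cyclic, so a natural target is the *Borda winner*, the item most likely to beat a uniformly random opponent. Without side information, the optimal Borda regret is $\tilde\Theta(K^{1/3}T^{2/3})$ (Saha et al., 2021). Wu et al. (2023) attach a feature vector $\phi_{i,j}\in\mathbb R^d$ to each pair and assume $p_{i,j}=\mu(\langle\phi_{i,j},\theta^*\rangle)$ for a known link $\mu$. They obtain the optimal rate $\tilde\Theta(d^{2/3}T^{2/3})$.

The link has an unusual role in this model, because a Borda score averages *after* the link is applied. Suppose two items tie with each other. Against the only two other items, the first has indices $\langle\phi_{i,j},\theta^*\rangle$ equal to $(0.5,0.5)$, and the second has $(0.1,1)$. A linear link makes the second item the Borda winner. The link $1/(1+e^{-4u})$ makes the first one the winner. So even exact knowledge of $\theta^*$ does not identify the winner. We ask:

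*What is the optimal Borda regret when the link must be learned too?*

One might expect the sum of a parametric term for $\theta^*$ and a dimension-free term for $\mu$. This is false. Write
$$\Gamma_\beta=d^{\frac1{6\beta+2}}\,T^{\frac{2\beta+1}{3\beta+1}},\qquad \bar d=\min\{d,\log K\}.$$
For example, $\Gamma_1=d^{1/8}T^{3/4}$ and $\Gamma_2=d^{1/14}T^{5/7}$. Our contributions are the following.

- We prove a lower bound of $\tilde\Omega(\Gamma_\beta)$. It needs only polynomially many items, and it holds even for links very close to the logistic function. A small change in the link can hide a change in $\theta^*$ that is about $\sqrt d$ times larger.
- For $1\le\beta\le2$, we give an algorithm with the matching regret $\tilde O(d^{2/3}T^{2/3}+\Gamma_\beta)$. It works for arbitrary features, with no eigenvalue or identifiability condition.
- For $\beta\ge2$, we give a second algorithm with the same guarantee, which improves to $\tilde O((d\bar d)^{1/3}T^{2/3}+\Gamma_\beta)$ when $T\ge d^{5/2}$. In that range, the better of this bound and $K^{1/3}T^{2/3}$ is optimal for every $K\ge6$.

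**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_V^2=z^\top Vz$. Constants $c,C$, including those in $O(\cdot)$, depend only on the link class of Section 3.2 and, in lower bounds, on a fixed reference link. A tilde hides powers of $\log(2dT)$, or of $\log(2dT/\epsilon)$ when an accuracy $\epsilon$ is specified. It never hides a dependence on $K$.

## 2 Related Work

**Borda Regret.** Saha et al. (2021) introduced hard instances in which good items can be distinguished only through duels with bad ones. Wu et al. (2023), the closest work, extended this device to pair features. They also proved an $\tilde O((d\log K)^{1/3}T^{2/3})$ bound for long horizons, requiring in particular $T\gtrsim d^{5/2}$. Later work treats low-rank bilinear preferences with a known link (Lee et al., 2025) and episodic MDPs (Tsuchiya et al., 2025). We know of no earlier feature-based Borda regret bound for an unknown link.

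**Single-Index Models.** In single-index regression with fixed dimension, the univariate nonparametric rate is attainable (Gaïffas and Lecué, 2007). Kang et al. (2025) obtain $\sqrt T$ regret for bandits with an unknown monotone link and i.i.d. arms, where only the direction of the parameter is needed. Ma and Cai (2026) and Dey et al. (2026) study other single-index bandit problems. For contextual pricing with a Hölder link, Gong et al. (2026) determine the horizon dependence at fixed dimension. Gajjar et al. (2024) study active single-index regression on arbitrary point sets under aggregate squared error. Such a guarantee does not control each item's Borda score.

**Techniques.** Nearly orthogonal vectors amplify misspecification by $\sqrt d$ in linear bandits (Du et al., 2020; Lattimore et al., 2020). Our lower bound realizes that effect inside a correctly specified model. Our first algorithm uses an Isotron-type argument (Kalai and Sastry, 2009) with online Newton updates (Hazan et al., 2007). Removing a smooth function by differencing and inverting the link are established ideas in econometrics (Yatchew, 1997; Ahn et al., 2018). We also use barycentric spanners (Awerbuch and Kleinberg, 2008).

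## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

There are $K\ge6$ items and known features $\phi_{i,j}=-\phi_{j,i}\in\mathbb R^d$. In round $t$ the learner selects $(i_t,j_t)$, possibly with $i_t=j_t$. It observes a fresh Bernoulli variable with mean $p_{i_t,j_t}$, where
$$p_{i,j}=\mu(\langle\phi_{i,j},\theta^*\rangle).$$
Both $\theta^*$ and $\mu$ are unknown. With $B(i)=\frac1K\sum_jp_{i,j}$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(2\max_iB(i)-B(i_t)-B(j_t)\Big).$$

### 3.2 Assumptions

Fix known constants $\beta\ge1$, $0<\kappa<L$ and $M>0$. Let $r=\lceil\beta\rceil-1$ and
$$\|g\|_{C^\beta}=\max_{0\le k\le r}\|g^{(k)}\|_\infty+\sup_{u\ne v}\frac{|g^{(r)}(u)-g^{(r)}(v)|}{|u-v|^{\beta-r}}.$$

**Assumption 3.1.** For all $i,j$, we have $|\langle\phi_{i,j},\theta^*\rangle|\le1$.

**Assumption 3.2.** The link $\mu:[-1,1]\to[0,1]$ satisfies $\mu(u)+\mu(-u)=1$ and $\|\mu\|_{C^\beta}\le M$. All its difference quotients lie in $[\kappa,L]$.

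The smoothness assumed by Wu et al. (2023) corresponds to $\beta=2$. To exclude degenerate classes, we suppose the class contains a reference link $\mu_0$ with $\|\mu_0\|_{C^\beta}<M$ and difference quotients in a compact subinterval of $(\kappa,L)$. The logistic function qualifies when $\kappa=0.1$, $L=1$ and $M$ is large enough. The minimax regret under these assumptions is
$$\mathcal R_\beta(d,K,T)=\sup_{\phi}\ \inf_{\text{algorithm}}\ \sup_{\theta^*,\mu}\ \mathbb E[\mathrm{Regret}(T)].$$

### 3.3 Conventions for the Algorithms

Let $X=\{\phi_{i,j}\}$ and $f(x)=\mu(\langle x,\theta^*\rangle)$. Both algorithms first compute $\hat f$ with $\max_X|\hat f-f|\le\epsilon$. They then *commit*: they play $(\hat i,\hat i)$ in all remaining rounds, where $\hat i$ maximizes $\sum_j\hat f(\phi_{i,j})$.

Let $\ell=\lceil C_0\log(2dT/\epsilon)\rceil$, where the large constant $C_0$ is chosen after all other constants. To *measure $x$ to accuracy $\eta$* is to average $\lceil\ell/\eta^2\rceil$ fresh duels of a pair with feature $x$. By Hoeffding's inequality, the error exceeds $\eta$ with probability at most $2e^{-2\ell}$. If a step is undefined, or a loop exceeds the length proved for it below, the algorithm commits arbitrarily. This happens only when a concentration bound fails.

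Every finite family of vectors contains a *spanner*: a basis of its span in which every member has coefficients in $[-1,1]$. A basis of maximal volume works, by Cramer's rule. We restrict to the span of $X$ and use a spanner as the coordinate basis. We may therefore assume that $X\subset[-1,1]^d$ and that $X$ contains the standard basis.

## 4 The Hardness Result

The hard instances have $n$ good items. Item $a$ has feature $(u_a,w_a)$ against a panel of bad items. The numbers $u_a$ have spacing of order $1/n$, and the $w_a$ are nearly orthogonal unit vectors. A second panel makes all good items tie under $\mu_0$ and $\theta=(1,0)$.

Now change the parameter to $(1,\epsilon w_v)$. The index of item $v$ rises by $\epsilon$. Every other index moves by at most about $\epsilon/\sqrt d$. If the link were known, these side effects would give information about $v$. But they occur at separated points of the link's domain, so a $C^\beta$ perturbation of the link can cancel all of them exactly, provided $\epsilon/\sqrt d\lesssim n^{-\beta}$.

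The learner must then search through $n\approx(\sqrt d/\epsilon)^{1/\beta}$ candidates one at a time. Perturbing only the link would allow just $\epsilon^{-1/\beta}$ candidates.

**Theorem 4.1.** Let $\beta\ge1$ and $T\ge d^2$. Then

(a) $\displaystyle \mathcal R_\beta(d,K,T)\ge c\min\Big\{K^{1/3}T^{2/3},\ \Big(1+\frac d{\log(2T)}\Big)^{\frac1{6\beta+2}}T^{\frac{2\beta+1}{3\beta+1}}\Big\}$;

(b) $\displaystyle \mathcal R_\beta(d,K,T)\ge c\min\Big\{K,\ \frac{d\bar d}{\log(2d)}\Big\}^{1/3}T^{2/3}$.

Part (a) is the new obstruction. Part (b) extends the lower bound of Wu et al. (2023) to general $K$, at a logarithmic cost, through a standard product of bandit problems. The proof is in Appendix A.

## 5 Links with at Most Two Derivatives

### 5.1 Algorithm Description

Algorithm 1 groups points by their estimated index and interpolates $f$ within each group. It corrects the estimated index by measuring differences in which the link nearly cancels.

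Suppose we have a pilot estimate $f_0$ with error at most $\delta$, a parameter estimate $\hat\theta$ and a width $h$. Two points of $X$ belong to the same *cell* if they share both $\lfloor f_0(x)/\delta\rfloor$ and $\lfloor\langle x,\hat\theta\rangle/h\rfloor$. In each cell, fix *endpoints* $x^-$ and $x^+$ that minimize and maximize $\langle\cdot,\hat\theta\rangle$. For $x$ in that cell, define
$$z_x=x-\lambda_xx^+-(1-\lambda_x)x^-,\qquad z_x'=\frac\eta h\,(x^+-x^-),\tag{5.1}$$
where $\lambda_x\in[0,1]$ is chosen so that $\langle z_x,\hat\theta\rangle=0$. These objects are recomputed whenever $\hat\theta$ changes.

Set $\alpha=\kappa/(4L^2)$ and $\gamma=\alpha\kappa/2$. Below, $C_1$ is a large constant and $c_1$ a small one.

**Algorithm 1: CUT$(\beta,\epsilon)$, for $1\le\beta\le2$.**

1. Set $\eta=c_1\epsilon/\sqrt{d\ell}$ and $h=\eta^{1/\beta}$. If $\beta=1$, set $\delta=1$ and $f_0\equiv1/2$. Otherwise set $\delta=(c_1\epsilon)^{1/\beta}$ and $f_0=\mathrm{CUT}(1,\delta)$.
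2. Let $\Theta$ be the convex set of all $\theta$ such that, for all $x,x'\in X$,
$$|\langle x,\theta\rangle|\le1,\qquad \kappa|\langle x-x',\theta\rangle|\le|f_0(x)-f_0(x')|+2\delta .$$
Pick any $\hat\theta\in\Theta$ and set $V=\eta^2I/d$.
3. While some $x$ has $\max\{\|z_x\|_{V^{-1}},\|z'_x\|_{V^{-1}}\}>1$:
   - Measure $x,x^+,x^-$ to accuracy $\eta$. Form $y_x$ and $y_x'$ from the measurements, using the coefficients in (5.1).
   - If $\|z_x'\|_{V^{-1}}>1$ or $|y_x'|>C_1\eta$, set $(z,y)=(z_x',y_x')$. Otherwise set $(z,y)=(z_x,y_x)$.
   - Divide both $z$ and $y$ by $\max\{1,\|z\|_{V^{-1}}\}$.
   - Set $V\leftarrow V+\gamma zz^\top$. Then replace $\hat\theta$ by the $\|\cdot\|_V$-projection of $\hat\theta+\alpha yV^{-1}z$ onto $\Theta$.
4. Measure all endpoints to accuracy $\epsilon/2$, obtaining values $\tilde f$. Return $\hat f(x)=\lambda_x\tilde f(x^+)+(1-\lambda_x)\tilde f(x^-)$.

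Only $\tilde O(d)$ measurements use the fine accuracy $\eta$. The $O(1/h)$ final endpoints are measured once, at the coarse accuracy $\epsilon/2$.

### 5.2 A Matching Regret Upper Bound

Write $m(\epsilon)=(\sqrt d/\epsilon)^{1/\beta}$.

**Theorem 5.1.** Let $1\le\beta\le2$ and $\epsilon\in(0,1]$. With probability $1-O(1/T)$, Algorithm 1 returns $\hat f$ with $\max_X|\hat f-f|\le\epsilon$ after
$$\tilde O\big((d^2+m(\epsilon))/\epsilon^2\big)$$
duels. For $T\ge d^2$ and a suitable $\epsilon$, committing afterwards gives expected regret $\tilde O(d^{2/3}T^{2/3}+\Gamma_\beta)$.

The proof is in Appendix B.

## 6 Smoother Links and Fewer Items

### 6.1 Algorithm Description

Let $\beta\ge2$. To reduce $d^2$ to $d\bar d$, we must average noisy measurements by least squares. The difficulty is that the unknown slope of the link creates a bias, which a G-optimal design can amplify by $\sqrt d$. We choose the design adaptively to prevent this.

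Given vectors $z_x$ and a multiset $S$ of indices, let
$$V_S=\sum_{s\in S}z_sz_s^\top,\qquad P_SF(x)=\sum_{s\in S}\big(z_x^\top V_S^{-1}z_s\big)F(s).$$
Inverses are taken on the span of all the $z_x$. Thus $P_SF$ is the least-squares fit of $F$ on $S$. If that span is $\{0\}$, we take $S$ empty and $P_S=0$.

**Lemma 6.1 (Stable design).** Let $\{z_x\}$ be a finite family, and let $F(x)$ lie in the unit ball of a Hilbert space $H$. Let $S_0$ be a spanning multiset with $|S_0|\le2^\ell$ and $\max_x\|z_x\|^2_{V_{S_0}^{-1}}\le1/\ell$. Suppose that for any $S\supseteq S_0$ we can request a linear map $\hat A$ with
$$\max_x\|\hat Az_x-P_SF(x)\|\le1.$$
Then $\ell$ requests suffice to construct $S\supseteq S_0$ with
$$|S|\le2|S_0|,\qquad\max_x\|P_SF(x)\|\le8\ell .$$

We use this lemma to halve the error of an estimate $f_0:X\to[0,1]$. Let $\Delta=f-f_0$, and suppose $\|\Delta\|_\infty\le\delta\le1/q$, where $q=C_2\ell^2$ for a large integer $C_2$. Let $1/h$ be the least multiple of $q$ with $h^\beta\le c_2\delta/\sqrt{d\ell}$, and set
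$$N=\Big\lceil C_3\Big(\frac{q(\bar d+\ell)}{\delta^2}+\frac{\sqrt{d\ell}}\delta\Big)\Big\rceil .$$
Here $c_2$ is small and $C_3$ is large. Partition $[0,1]$ into *pieces* of length $1/q$, and each piece into *bins* of length $h$. Assign each $x$ according to $f_0(x)$.

**Contrasts.** In each bin, take a spanner of the vectors $(1,f_0(x),\dots,f_0(x)^r)$. It gives at most $r+1$ *anchors* $x_k$ and coefficients $a_k(x)\in[-1,1]$. For a function $g$ on $X$, define
$$Dg(x)=g(x)-\sum_ka_k(x)g(x_k),\qquad z_x=x-\sum_ka_k(x)x_k .$$
On each bin, $D$ annihilates polynomials in $f_0$ of degree at most $r$.

**Remainders.** For a piece with left endpoint $\tau$, define $R_y\in H=L^2[0,1]$ by
$$R_y(t)=|y-t|\,\mathbf 1\{t\text{ lies between }\tau\text{ and }y\}.$$
This is the kernel of the first-order Taylor remainder at $\tau$. Let $\bar y_x$ be the average of $N$ duels at $x$, and put $G(x)=\mathbb E[R_{\bar y_x}]-R_{f_0(x)}$. The bias caused by the varying slope is an unknown linear functional of $DG$. However, $DG$ itself can be estimated without knowing the link.

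A *probe* of $x$ consists of $N$ fresh duels at $x$ and at each anchor of its bin. Substituting the averages gives unbiased estimates of $D\Delta(x)$ and $DG(x)$.

**Algorithm 2: HALVE$(\epsilon)$, for $\beta\ge2$.** Start with $\delta=1/q$ and $f_0=\mathrm{CUT}(1,\delta)$. Repeat the following while $\delta>\epsilon$, and then return $f_0$.

1. In each piece, start with a spanner of $\{z_x\}$. While some $z_x$ has $\|z_x\|_{V^{-1}}>1$ for the current design matrix $V$, add it to the design. Take $\ell$ copies of the result to form $S_0$.
2. In each piece, apply Lemma 6.1 to $F=DG/\sigma$, where $\sigma=2(r+2)\delta/\sqrt q$. Answer each request by probing every element of the requested multiset afresh and fitting by least squares. Call the resulting design $S$.
3. Probe every element of $S$ afresh. Let $\hat b$ be the least-squares fit of the estimates of $D\Delta$.
4. Measure every anchor to accuracy $\delta/(4r+4)$, obtaining values $\tilde f$. Set
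$$f_1(x)=f_0(x)+\hat b(x)+\sum_ka_k(x)\big(\tilde f(x_k)-f_0(x_k)\big).$$
Replace $f_0$ by $f_1$ clipped to $[0,1]$, and replace $\delta$ by $\delta/2$.

### 6.2 Upper Bounds

**Theorem 6.2.** Let $\beta\ge2$ and $\epsilon\in(0,1]$. With probability $1-O(1/T)$, Algorithm 2 returns $\hat f$ with $\max_X|\hat f-f|\le\epsilon$ after
$$\tilde O\Big(\frac{d\bar d+m(\epsilon)}{\epsilon^2}+\frac{d^{3/2}}\epsilon+d^2\Big)$$
duels. For a suitable $\epsilon$, committing afterwards gives expected regret $\tilde O(d^{2/3}T^{2/3}+\Gamma_\beta)$ if $T\ge d^2$, and $\tilde O((d\bar d)^{1/3}T^{2/3}+\Gamma_\beta)$ if $T\ge d^{5/2}$.

Lemma 6.1 and Theorem 6.2 are proved in Appendix C.

**Corollary 6.3.** For every $\beta\ge1$ and $T\ge d^2$,
$$\sup_K\mathcal R_\beta(d,K,T)=\tilde\Theta\big(d^{2/3}T^{2/3}+\Gamma_\beta\big).$$
For every $\beta\ge2$, $K\ge6$ and $T\ge d^{5/2}$,
$$\mathcal R_\beta(d,K,T)=\tilde\Theta\Big(\min\big\{K^{1/3}T^{2/3},\ (d\bar d)^{1/3}T^{2/3}+\Gamma_\beta\big\}\Big).$$

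*Proof.* Theorem 4.1 gives both lower bounds; for the first, take $K\ge\max\{6,e^d,T\}$. Theorems 5.1 and 6.2 give the feature-based upper bounds. For any preference matrix, D-EXP3 has expected regret $O((K\log K)^{1/3}T^{2/3})$ (Saha et al., 2021, Theorem 2). This gives the remaining bound when $K\le T$. For $K>T$ that bound is trivial. ∎

**Remark 6.4 (The two unknowns interact).** Suppose $\theta^*$ is known. Bin the true indices at width $c\epsilon^{1/\beta}$, choose anchors as above, and interpolate. This takes $\tilde O(\epsilon^{-2-1/\beta})$ duels and gives regret $\tilde O(T^{(2\beta+1)/(3\beta+1)})$. The factor $d^{1/(6\beta+2)}$ therefore arises only when both $\theta^*$ and $\mu$ are unknown.

**Remark 6.5 (When the link dominates).** The term $\Gamma_\beta$ exceeds $d^{1/3}T^{2/3}$ once $T>d^{3\beta-1/2}$. It exceeds $d^{2/3}T^{2/3}$ once $T>d^{6\beta+1/2}$.

## 7 Conclusion and Future Work

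We determined, up to logarithms, the minimax Borda regret with an unknown link for every smoothness level $\beta\ge1$. Not knowing the link raises the exponent of $T$ and brings the dimension into the nonparametric term.

The full dependence on $K$ remains open for $\beta<2$ and for $T<d^{5/2}$. We have not optimized the dependence on $\kappa$, $L$ and $M$, and we have not studied running time or adaptation to unknown $\beta$.

## Appendix A. Omitted Proof in Section 4

### A.1 A Common Template

Take a set $\mathcal G$ of at most $K/3$ *good* items and call the others *bad*. Among the bad items, fix disjoint panels $\mathcal P$ and $\mathcal P'$, each of size $\lfloor K/3\rfloor\ge K/4$.

Let $\omega=\kappa/(8L)$. Give each good item $a$ a number $u_a\in[1/2,1/2+\omega]$ and a vector $w_a\in\mathbb R^{d-1}$. By the slope bounds, there is $u_a'\in[1/8,1/4]$ with
$$\mu_0(u_a)+\mu_0(u_a')=\mu_0(1/2)+\mu_0(1/4).$$
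For good $a$ and bad $j$, set
$$\phi_{a,j}=-\phi_{j,a}=\begin{cases}(u_a,w_a),&j\in\mathcal P,\\ (u_a',0),&j\in\mathcal P',\\ (1/4,0),&\text{otherwise.}\end{cases}$$
All other features are zero.

Call a model $(\theta,\mu)$ *admissible* if $\theta=(1,\vartheta)$ with $|\langle w_a,\vartheta\rangle|\le1/8$ for all $a$, and $\mu$ satisfies Assumption 3.2 and equals $\mu_0$ on $[0,1/4]$. Admissible models have three properties.

- Each good item beats each bad item with probability at least $1/2+\kappa/8$. So good items have score at least $1/2+\kappa/12$, and bad items have score at most $1/2$.
- Only duels between $\mathcal G$ and $\mathcal P$ depend on the model. In these, the good item wins with probability in $[1/2,1-\kappa/4]$.
- For good $a$, let $g(a)=p_{a,j}-\mu_0(u_a)$ with $j\in\mathcal P$. Then $B(a)=\text{const}+(|\mathcal P|/K)\,g(a)$.

**Lemma A.1.** Let $\mathcal G=[n]^s$ with $n\ge2$, and let $0<\epsilon\le1/8$. Suppose each $v\in\{0,\dots,n\}^s$ indexes an admissible model with function $g_v$. Let $v^{-k}$ be $v$ with coordinate $k$ set to $0$. Assume that for all $a,v\in[n]^s$ and $k\in[s]$,
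$$g_v(v)-g_v(a)\ge\frac{\kappa\epsilon}s\,\#\{l:a_l\ne v_l\},\qquad |g_v(a)-g_{v^{-k}}(a)|\le\frac{L\epsilon}s\mathbf 1\{a_k=v_k\}.$$
Then every algorithm has expected regret at least $c\min\{\epsilon T,ns^2/\epsilon^2\}$ in one of these models.

*Proof.* Let $R$ be the largest expected regret over the models. Let $Q_{k,l}$ be the fraction of the $2T$ selections that are good items $a$ with $a_k=l$. Let $N_{k,l}$ count duels between such items and $\mathcal P$. Each bad selection costs at least $\kappa/12$, so $\sum_l\mathbb E N_{k,l}\le12R/\kappa$ in every model.

For $v\in[n]^s$, the first hypothesis and the inequality $\kappa\epsilon/4\le\kappa/12$ give
$$R\ge\frac{\kappa\epsilon T}{2s}\sum_{k=1}^s\big(1-\mathbb E_vQ_{k,v_k}\big).\tag{A.1}$$
The second hypothesis, the chain rule for relative entropy and Pinsker's inequality give
$$\mathbb E_vQ_{k,v_k}\le\mathbb E_{v^{-k}}Q_{k,v_k}+\frac{C\epsilon}s\sqrt{\mathbb E_{v^{-k}}N_{k,v_k}} .$$
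The model $v^{-k}$ does not depend on $v_k$. By Jensen's inequality, the average of the right side over $v_k\in[n]$ is at most $1/n+C'(\epsilon/s)\sqrt{R/n}$. If the last term exceeds $1/4$, then $R\ge cns^2/\epsilon^2$. Otherwise, averaging (A.1) over $v$ gives $R\ge\kappa\epsilon T/8$. ∎

### A.2 Proof of Theorem 4.1(a)

For a small constant $c_0$, set
$$\rho=\min\Big\{1,\sqrt{8\log(2T)/d}\Big\},\qquad n_*=(T/\rho^3)^{\frac1{3\beta+1}},$$
$$n=\max\big\{2,\lfloor\min\{K/3,T,n_*\}\rfloor\big\},\qquad\epsilon=c_0(n/T)^{1/3}.$$
Since $n\le2T$ and $n\le2n_*$, we have $\epsilon\le1/8$ and
$$\epsilon\rho\le2^{\beta+1}c_0\,n^{-\beta}.\tag{A.2}$$

There are vectors $w_1,\dots,w_n$ in the unit ball of $\mathbb R^{d-1}$ such that
$$E_{av}:=\langle w_a,w_v\rangle-\mathbf 1\{a=v\}\quad\text{satisfies}\quad|E_{av}|\le\rho\quad\text{for all }a,v.$$
If $\rho=1$, take zero vectors. Otherwise take independent normalized sign vectors. Each pair fails with probability at most $2e^{-(d-1)\rho^2/2}\le1/(2T^2)$, and there are fewer than $2T^2$ pairs.

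Use the template with $s=1$, $h=\omega/n$ and $u_a=1/2+(a-1/2)h$. Fix a smooth function $b$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Model $0$ is $((1,0),\mu_0)$. For $v\in[n]$, set $\theta_v=(1,\epsilon w_v)$ and
$$\mu_v(u)=\mu_0(u)+\sum_{a=1}^n\big[\mu_0(u_a)-\mu_0(u_a+\epsilon E_{av})\big]\,b\Big(\frac{u-u_a}h\Big),\qquad u\ge0.$$
Extend it by $\mu_v(-u)=1-\mu_v(u)$.

The bumps have disjoint supports inside $(1/2,1/2+\omega)$. By (A.2), their coefficients are $O(c_0h^\beta)$. So the perturbation has $C^\beta$ norm $O(c_0)$, and its Lipschitz constant is $O(c_0)$ because $\beta\ge1$. For small $c_0$, every model is therefore admissible, and also $\epsilon\rho\le h/4$. The latter inequality gives
$$\mu_v(u_a+\epsilon E_{av})=\mu_0(u_a)\quad\text{for every }a.$$

In model $v$, the index of $a$ against $\mathcal P$ is $u_a+\epsilon E_{av}+\epsilon\mathbf 1\{a=v\}$. Hence $g_v(a)=0$ for $a\ne v$, and $g_v(v)\in[\kappa\epsilon,L\epsilon]$. Also $g_0\equiv0$. Lemma A.1 yields regret at least $cn^{1/3}T^{2/3}$. Finally,
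$$n_*^{1/3}T^{2/3}=\rho^{-\frac1{3\beta+1}}\,T^{\frac{2\beta+1}{3\beta+1}},$$
and $n_*\le T$ when $T\ge d^2$. This proves (a). ∎

### A.3 Proof of Theorem 4.1(b)

For $d\le2$, the claim follows from (a). Let $d\ge3$, and suppose $n\ge2$, $ns\le d-1$ and $n^s\le K/3$. Keep the link $\mu_0$ and set
$$u_a=\tfrac12,\qquad w_a=\tfrac1s(e_{a_1},\dots,e_{a_s}),\qquad\vartheta_v=\epsilon(e_{v_1},\dots,e_{v_s}).$$
Here $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$, $e_0=0$, and the vectors are padded with zeros. Since $\langle w_a,\vartheta_v\rangle=(\epsilon/s)\#\{k:a_k=v_k\}$, Lemma A.1 applies. With $\epsilon=(ns^2/T)^{1/3}/8\le1/8$, it gives regret at least $c(ns^2)^{1/3}T^{2/3}$.

If $K\le3d$, take $s=1$ and $n=\min\{\lfloor K/3\rfloor,d-1\}\ge K/6$. Otherwise take
$$s=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\log(K/3)}{\log d}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{d-1}s\Big\rfloor .$$
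Then $n^s\le d^s\le K/3$ and $ns^2\ge(d-1)s/2\ge cd\bar d/\log(2d)$. ∎

## Appendix B. Omitted Proof in Section 5

We prove Theorem 5.1 first for $\beta=1$ and then for $1<\beta\le2$, by the same argument. The case $\beta=1$ uses only the slope bounds, so it supplies a valid pilot for the other case.

Work on the event that $\|f_0-f\|_\infty\le\delta$ and that every measurement meets its accuracy. The number of measurements is polynomial in $d$, $\ell$ and $1/\epsilon$, so this event has probability $1-O(1/T)$. On it, $\theta^*\in\Theta$.

**Step 1: Each update has the right sign, up to $O(\eta)$.** Let $u^\pm=\langle x^\pm,\theta^*\rangle$. Add and subtract $\mu(\lambda_xu^++(1-\lambda_x)u^-)$. The slope bounds and the error bound for linear interpolation give
$$f(x)-\lambda_xf(x^+)-(1-\lambda_x)f(x^-)=s\langle z_x,\theta^*\rangle+O(|u^+-u^-|^\beta)\tag{B.1}$$
for some $s\in[\kappa,L]$.

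We claim that in every update, with $t=\langle z,\theta^*-\hat\theta\rangle$,
$$y=st+\xi\quad\text{for some }s\in[\kappa,L]\text{ and }|\xi|\le C\eta.\tag{B.2}$$

Suppose $z_x'$ is used. Since $|\langle z_x',\hat\theta\rangle|\le\eta$ and $\eta\le h$, the claim holds with $|\xi|\le(L+2)\eta$. This bound does not depend on $C_1$.

Suppose $z_x$ is used. Then $|y_x'|\le C_1\eta$, so $|u^+-u^-|\le(C_1+2)h/\kappa$. The claim follows from (B.1), because $h^\beta=\eta$ and $\langle z_x,\hat\theta\rangle=0$.

Dividing $z$ and $y$ by a number that is at least one preserves (B.2).

**Step 2: The loop is short.** Let $\Phi=\|\theta^*-\hat\theta\|_V^2$. Since $\Theta\subset[-1,1]^d$, initially $\Phi\le4\eta^2$. Projection does not increase the distance to $\theta^*$, and $\|z\|_{V^{-1}}\le1$. So one update changes $\Phi$ by at most
$$\gamma t^2-2\alpha ty+\alpha^2y^2\ \le\ -\alpha\kappa t^2+2\alpha|t\xi|+2\alpha^2\xi^2\ \le\ -\gamma t^2+\Big(\frac{2\alpha}\kappa+2\alpha^2\Big)\xi^2 .$$

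Call an update *wide* if $\|z\|_{V^{-1}}>1$ before normalization. A wide update increases $\Phi$ by $O(\eta^2)$ and multiplies $\det V$ by $1+\gamma$.

Every other update uses $z_x'$ and has $|y|>C_1\eta$. Then $|t|\ge(C_1-L-2)\eta/L$, so $\Phi$ decreases by at least $\eta^2$ when $C_1$ is large.

Suppose $n_w$ of the first $n$ updates are wide. Since $\Phi\ge0$, we have $n=O(1+n_w)$. Since $\|z\|_2^2\le4d$, the trace–determinant inequality gives
$$(1+\gamma)^{n_w}\le(1+4\gamma nd/\eta^2)^d .$$
Hence the loop stops after $O(d\log(2d/\eta))=O(d\ell)$ updates, and at that time $\Phi=O(d\ell\eta^2)$.

**Step 3: Accuracy.** At termination, all $z_x$ and $z'_x$ have $V^{-1}$-norm at most one. Cauchy–Schwarz gives
$$|\langle z_x,\theta^*\rangle|=O(\sqrt{d\ell}\,\eta)=O(c_1\epsilon),\qquad|u^+-u^-|=O(\sqrt{d\ell}\,h).$$
The pilot also gives $|u^+-u^-|\le3\delta/\kappa$. Use the first bound on $|u^+-u^-|$ when $\beta=1$, and the second when $\beta>1$. In both cases $|u^+-u^-|^\beta=O(c_1\epsilon)$. By (B.1), the output has error at most $\epsilon/2+O(c_1\epsilon)\le\epsilon$.

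**Step 4: Number of duels.** There are $O(1/\delta)$ values of $\lfloor f_0/\delta\rfloor$. For each of them, $\langle x,\hat\theta\rangle$ varies by at most $3\delta/\kappa$, because $\hat\theta\in\Theta$. Since $h\le\delta$, there are $O(1/h)$ cells. Lines 3 and 4 of the algorithm therefore use
$$\tilde O\Big(\frac d{\eta^2}+\frac1{h\epsilon^2}\Big)=\tilde O\Big(\frac{d^2+m(\epsilon)}{\epsilon^2}\Big)$$
duels. For $\beta>1$, the pilot costs $\tilde O(d^2/\epsilon^2+\sqrt d\,\epsilon^{-3/\beta})$. This is within the same bound, because
$$\sqrt d\,\epsilon^{-3/\beta}\le d^{\,2\beta+1/\beta-5/2}\,\epsilon^{-1-2/\beta}=\Big(\frac{d^2}{\epsilon^2}\Big)^{\beta-1}\Big(\frac{m(\epsilon)}{\epsilon^2}\Big)^{2-\beta}.$$

**Step 5: Regret.** On the good event, $B(\hat i)\ge\max_iB(i)-2\epsilon$. If exploration uses at most $n_0$ duels on that event, then
$$\mathbb E[\mathrm{Regret}(T)]\le2n_0+4\epsilon T+O(1).\tag{B.3}$$
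This also holds if the horizon ends during exploration. The inequality $m(\epsilon)/\epsilon^2\le\epsilon T$ is equivalent to $\epsilon\ge\Gamma_\beta/T$. Take $\epsilon=\max\{(d^2/T)^{1/3},\Gamma_\beta/T\}$, which lies in $[T^{-1/3},1]$ when $T\ge d^2$. Then (B.3) is $\tilde O(\epsilon T)$. ∎

## Appendix C. Omitted Proofs in Section 6

### C.1 Proof of Lemma 6.1

For a linear map $A$ into $H$, write $|A|_\infty=\max_x\|Az_x\|$ and $|A|_S^2=\sum_{s\in S}\|Az_s\|^2$. Let $A_S=\sum_{s\in S}F(s)z_s^\top V_S^{-1}$, so that $P_SF(x)=A_Sz_x$. Unions of multisets below add multiplicities. Define
$$b_0=0,\qquad t_j=\sqrt{1+1/\ell}\,(b_j+3),\qquad b_{j+1}=t_j+1 .$$
We construct $S_0\subseteq\dots\subseteq S_\ell$ for which there are decompositions
$$A_{S_j}=U_j+W_j,\qquad|U_j|_\infty\le b_j,\qquad|W_j|_{S_j}^2\le2^{-j}|S_0|.\tag{C.1}$$
These decompositions are used only in the analysis. For $j=0$, take $U_0=0$. The bound on $W_0$ holds because least squares is an orthogonal projection.

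**Construction.** Given $S_j$, request $\hat A$. For a multiset $E$, let $B_E$ minimize
$$Q_E(B)=|B-\hat A|_{S_j}^2+|B|_E^2 .$$
Explicitly, $B_E=\hat AV_{S_j}V_{S_j\cup E}^{-1}$. Start with $E$ empty. While some $x$ has $\|B_Ez_x\|>t_j$, add $x$ to $E$. Then set $S_{j+1}=S_j\cup E$.

**Size.** By the recursive least-squares identity, adding $x$ increases $\min Q_E$ by
$$\frac{\|B_Ez_x\|^2}{1+\|z_x\|^2_{V_{S_j\cup E}^{-1}}}\ \ge\ (b_j+3)^2 .$$
On the other hand, $|\hat A-W_j|_\infty\le b_j+1$. Evaluating $Q_E$ at $\hat A-W_j$ shows that, throughout the loop,
$$|E|(b_j+3)^2\le2^{-j}|S_0|+|E|(b_j+1)^2 .$$
So the loop stops, with $|E|\le2^{-j}|S_0|/8$.

**Induction.** Let $Y=A_{S_j}-\hat A$, so that $|Y|_\infty\le1$. The normal equations give
$$A_{S_{j+1}}=\underbrace{B_E+Y}_{U_{j+1}}+\underbrace{\sum_{x\in E}\big(F(x)-Yz_x\big)z_x^\top V_{S_{j+1}}^{-1}}_{W_{j+1}} .$$
The stopping rule gives $|U_{j+1}|_\infty\le t_j+1=b_{j+1}$. The map $W_{j+1}$ is the least-squares fit of labels that vanish on $S_j$ and have norm at most $2$ on $E$. Hence $|W_{j+1}|^2_{S_{j+1}}\le4|E|\le2^{-j-1}|S_0|$. This proves (C.1).

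**Conclusion.** Since $b_{j+1}\le\sqrt{1+1/\ell}\,(b_j+4)$, we have $b_\ell\le4\sqrt e\,\ell\le7\ell$. Also $|W_\ell|_{S_\ell}\le1$, so Cauchy–Schwarz gives
$$\|W_\ell z_x\|\le|W_\ell|_{S_\ell}\,\|z_x\|_{V_{S_\ell}^{-1}}\le1.$$
Thus $|A_{S_\ell}|_\infty\le8\ell$. Summing the sizes of the added multisets gives $|S_\ell|\le2|S_0|$. ∎

### C.2 Two Auxiliary Lemmas

**Lemma C.1.** For $\beta\ge2$, there is $\psi:[0,1]\to\mathbb R$ with $\psi(\mu(u))=u$ on $[-1,1]$, $\psi'\ge c$ and $\|\psi\|_{C^\beta}\le C$. In particular, $\psi'$ is Lipschitz and $|\psi''|\le C$ almost everywhere.

*Proof.* On the range of $\mu$, take $\psi=\mu^{-1}$. Since $\mu'\in[\kappa,L]$, repeated use of the chain rule shows that $\log\psi'=-\log(\mu'\circ\psi)$ has bounded $C^{\beta-1}$ norm. Extend $\log\psi'$ past each endpoint of the range by its Taylor polynomial of degree $r-1$. Its norm on $[0,1]$ remains bounded. Exponentiate and integrate. ∎

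**Lemma C.2.** Fix a piece and a spanning multiset $S$ with $\max_x\|z_x\|_{V_S^{-1}}\le1$. Probe its elements independently. Let $\xi(s)$ be the estimation errors for $D\Delta$, or those for $DG$. With probability at least $1-e^{-\ell}$,
$$\max_x\|P_S\xi(x)\|\le C\sqrt{(\bar d+\ell)/N}\le\delta/\sqrt q .$$

*Proof.* Fix $v\in\mathbb R^S$ with $\|v\|_2\le1$. The map $y\mapsto R_y$ is $1$-Lipschitz into $H$. So changing one duel in the probe of $s$ changes $Z=\sum_sv_s\xi(s)$ by at most $|v_s|/N$ in norm. The squares of these bounds, over all duels, sum to at most $(r+2)/N$.

Since $Z$ is centered, orthogonality of martingale differences gives $\mathbb E\|Z\|^2\le(r+2)/N$. McDiarmid's inequality then gives
$$\|Z\|\le(1+\sqrt t)\sqrt{(r+2)/N}$$
with probability at least $1-e^{-2t}$.

The weight vector $(z_x^\top V_S^{-1}z_s)_{s\in S}$ has norm $\|z_x\|_{V_S^{-1}}\le1$. There are at most $K^2$ such vectors, and they lie in a subspace of dimension at most $d$. Take a union bound either over these vectors, or over a $1/2$-net of that subspace's unit sphere. The net has at most $5^d$ points and loses a factor of two. The better choice gives the first inequality. The second follows from the definition of $N$. ∎

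### C.3 Proof of Theorem 6.2

By Theorem 5.1, initialization achieves error $1/q$ with $\tilde O(d^2)$ duels. Every later design is fixed before its fresh probes are drawn, so Lemma C.2 applies conditionally on the past. The number of concentration events is polynomial in $d$, $\ell$ and $1/\epsilon$. All of them therefore hold with probability $1-O(1/T)$, and we work on that event.

Consider one iteration with $\|\Delta\|_\infty\le\delta\le1/q$, and one piece with left endpoint $\tau$.

**Step 1: The initial design.** Let $p\le d$ be the dimension of the span of the $z_x$. In spanner coordinates, the design matrix starts at the identity, and each addition at least doubles its determinant. A design of size $n$ has determinant at most $n^p$. Thus $2^{n-p}\le n^p$, which gives $n\le d\ell$. After taking $\ell$ copies,
$$|S_0|\le d\ell^2\le2^\ell,\qquad\max_x\|z_x\|^2_{V_{S_0}^{-1}}\le1/\ell .$$

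**Step 2: The stable design.** The function $R_y-R_{y'}$ is bounded pointwise by $|y-y'|$. It is supported on the smallest interval containing $\tau$, $y$ and $y'$. For $y=f(x)$ and $y'=f_0(x)$, that interval has length at most $2/q$. Therefore
$$\|G(x)\|\le\mathbb E|\bar y_x-f(x)|+\delta\sqrt{2/q}\le\frac1{2\sqrt N}+\delta\sqrt{2/q}\le\frac{2\delta}{\sqrt q} .$$
It follows that $\|DG(x)\|\le\sigma$. By Lemma C.2, each request for $F=DG/\sigma$ is answered with error at most one. Lemma 6.1 now gives $|S|\le2d\ell^2$ and
$$\max_x\|(I-P_S)DG(x)\|\le(1+8\ell)\sigma.\tag{C.2}$$
For any scalar function $e$, Cauchy–Schwarz gives
$$\|P_Se\|_\infty\le\sqrt{|S|/\ell}\,\|e\|_\infty\le\sqrt{2d\ell}\,\|e\|_\infty.\tag{C.3}$$

**Step 3: The bias.** Taylor's formula for the function $\psi$ of Lemma C.1 reads
$$\psi(y)=\psi(\tau)+\psi'(\tau)(y-\tau)+\langle\psi'',R_y\rangle_H.$$
Hence
$$\mathbb E\psi(\bar y_x)-\psi(f_0(x))=\psi'(\tau)\Delta(x)+\langle\psi'',G(x)\rangle_H .$$
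Since $\psi'$ is Lipschitz and $\bar y_x$ is unbiased, $\mathbb E\psi(\bar y_x)=\langle x,\theta^*\rangle+O(1/N)$. On each bin, $\psi$ is within $O(h^\beta)$ of a polynomial of degree at most $r$, so $D(\psi\circ f_0)=O(h^\beta)$. Applying $D$ therefore yields
$$\psi'(\tau)\,D\Delta(x)=\langle z_x,\theta^*\rangle-\langle\psi'',DG(x)\rangle_H+e(x),\qquad\|e\|_\infty\le C(h^\beta+1/N).$$
The operator $I-P_S$ annihilates $x\mapsto\langle z_x,\theta^*\rangle$ and commutes with $\langle\psi'',\cdot\rangle_H$. By (C.2), (C.3) and Lemma C.1,
$$\|(I-P_S)D\Delta\|_\infty\le C\Big(\frac{\ell\delta}{\sqrt q}+\sqrt{d\ell}\,\big(h^\beta+1/N\big)\Big)\le C\delta\Big(C_2^{-1/2}+c_2+C_3^{-1}\Big)\le\frac\delta8 .$$

**Step 4: The error halves.** By Lemma C.2, $\|\hat b-P_SD\Delta\|_\infty\le\delta/\sqrt q\le\delta/8$. Thus $\|\hat b-D\Delta\|_\infty\le\delta/4$. The exact identity
$$f(x)=f_0(x)+D\Delta(x)+\sum_ka_k(x)\big(f(x_k)-f_0(x_k)\big)$$
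shows that the anchor measurements add at most $\delta/4$ to the error. So $\|f_1-f\|_\infty\le\delta/2$, and clipping preserves this bound.

**Step 5: Duels and regret.** One iteration uses at most
$$q(\ell+1)\cdot2d\ell^2\cdot(r+2)N+O\Big(\frac{\ell}{h\delta^2}\Big)=\tilde O\Big(\frac{d\bar d+m(\delta)}{\delta^2}+\frac{d^{3/2}}\delta\Big)$$
duels. Summing over the dyadic values $\delta>\epsilon$ and adding the initialization proves the sample bound.

This bound is always $\tilde O((d^2+m(\epsilon))/\epsilon^2)$, so the first regret claim follows as in Appendix B. For $T\ge d^{5/2}$, take $\epsilon=\max\{(d\bar d/T)^{1/3},\Gamma_\beta/T\}$. Then
$$\epsilon^2T\ge d^{2/3}T^{1/3}\ge d^{3/2},\qquad\epsilon T\ge d^{1/3}T^{2/3}\ge d^2 .$$
Every term of the sample bound is therefore $\tilde O(\epsilon T)$, and (B.3) gives the second claim. ∎
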